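# A telescoping proof for the synchronal and cyclic algorithms in Hilbert spaces, with a correction of the cyclic endpoint case

Claude

*Autonomous unpublished manuscript*

## Abstract

We give one short argument for the two strong convergence theorems of Tian and Di on variational inequalities over the common fixed points of finitely many $k_i$-strict pseudo-contractions. The Hahn–Banach theorem bounds the error term of the iteration, up to $\varepsilon$, by a telescoping term, and a summation by parts finishes the proof. Asymptotic regularity, demiclosedness and subsequences are not used. The synchronal theorem is proved under its original hypotheses, and its variation condition on the relaxation parameters is then removed. The cyclic theorem is proved for the parameters $k_i<\beta_i<1$ with which that algorithm was introduced. Its printed statement also admits $\beta_i=k_i$, where it can fail, and we determine exactly when it remains valid.

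**Keywords:** strict pseudo-contraction, variational inequality, synchronal algorithm, cyclic algorithm, Hahn–Banach theorem.

## 1. Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space and $F(T)$ is the fixed point set of a mapping $T:H\to H$. For $k\in[0,1)$, one calls $T$ a *$k$-strict pseudo-contraction* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\qquad\forall x,y\in H.\tag{1.1}$$
The case $k=0$ gives the nonexpansive mappings. Given $k_i$-strict pseudo-contractions $T_1,\dots,T_N$, a contraction $f$ and a strongly monotone Lipschitz operator $G$, the problem is to find $x^*\in\Omega:=\bigcap_{i=1}^NF(T_i)$ with
$$\langle(\gamma f-\mu G)x^*,x-x^*\rangle\le0\qquad\forall x\in\Omega.\tag{1.2}$$

The methods below use step sizes $\alpha_n\in(0,1)$ which satisfy, for some integer $r\ge1$:

- (C1) $\alpha_n\to0$;
- (C2) $\sum_n\alpha_n=\infty$;
- (C3)$_r$ either $\sum_n|\alpha_{n+r}-\alpha_n|<\infty$ or $\alpha_n/\alpha_{n+r}\to1$.

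For a nonexpansive $T$ with a fixed point, Wittmann [2] proved strong convergence of Halpern's iteration
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$$
under (C1), (C2) and the first alternative of (C3)$_1$. Bauschke [3] treated cyclic families, and Xu [4] the ratio condition. Yamada [5] introduced the hybrid steepest descent method, and Tian [6] extended it to
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu G)Tx_n.\tag{1.3}$$

Tian and Di [1] adapted (1.3) to strict pseudo-contractions in two ways. For weights $\lambda_i>0$ with sum $1$, their *synchronal algorithm* is
$$\begin{cases}T^{\beta_n}=\beta_nI+(1-\beta_n)\sum_{i=1}^N\lambda_iT_i,\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu G)T^{\beta_n}x_n.\end{cases}\tag{1.4}$$
With $[n]\in\{1,\dots,N\}$ congruent to $n$ modulo $N$, their *cyclic algorithm* is
$$\begin{cases}A_i=\beta_iI+(1-\beta_i)T_i,\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu G)A_{[n+1]}x_n.\end{cases}\tag{1.5}$$

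The proofs in [1], like the textbook proof for Halpern's iteration [7, Theorem 30.1], have three stages after boundedness:

1. A recursion for differences of iterates gives asymptotic regularity, $x_{n+r}-x_n\to0$.
2. Weak subsequences and demiclosedness give $\limsup_n\langle(\gamma f-\mu G)x^*,x_n-x^*\rangle\le0$.
3. A second recursion gives $x_n\to x^*$.

Several variants are known. Aoyama and Kimura [8] reduce hybrid steepest descent to Halpern's iteration, whose convergence they take as given. Kohlenbach [9] and Dumitru and Leuştean [10] avoid weak compactness but retain asymptotic regularity. Maingé's subsequence technique [11] avoids the first recursion, but needs a strict decrease of distances which (1.4) lacks at the permitted value $\beta_n=\max_ik_i$.

In this paper the first stage is dropped, and the second is replaced by a short lemma about a single nonexpansive mapping (Lemma 2.3). One recursion remains, and it serves both algorithms. Since we never subtract one step of the iteration from another, the variation of $\{\beta_n\}$ does not enter.

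The closest earlier argument is that of Shioji and Takahashi [12]. They cancel telescoping terms with Banach limits, but still prove $x_{n+1}-x_n\to0$ in order to return to ordinary limits. We instead absorb the telescoping term into the quantity being estimated, a device familiar from stochastic approximation [13]. The functional in Lemma 2.3 is modelled on the dual formula of ergodic optimization [14], and the test function used there comes from nonlinear ergodic theory [15].

We write $\to$ for norm convergence and $P_\Omega$ for the metric projection onto $\Omega$. The symbol $o(\cdot)$ refers to $n\to\infty$, with $\varepsilon$ and all other data fixed.

## 2. Preliminaries

The following assumptions are in force from now on.

- Each $T_i:H\to H$ is a $k_i$-strict pseudo-contraction, $k=\max_ik_i$, and $\Omega\ne\emptyset$.
- $f:H\to H$ is a contraction with coefficient $\beta\in(0,1)$.
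- $G:H\to H$ is $L$-Lipschitz, and $\langle Gx-Gy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$, where $\eta>0$.
- $0<\mu<2\eta/L^2$ and $0\le\gamma<\tau/\beta$, where $\tau=\mu(\eta-\mu L^2/2)$.

These are the assumptions of [1], with $k_i=0$ and $\gamma=0$ also allowed. (The bound on $\mu$ is implicit in [1, Theorem 4.1], where $\tau>0$.) Put $c=\tau-\gamma\beta$. Since $\eta\le L$, we have $0<c\le\tau\le1/2$.

We use three textbook facts without proof. The first is Banach's contraction principle. The second is that the projection onto a nonempty closed convex set $K$ is nonexpansive, and that $p=P_Ku$ exactly when $p\in K$ and $\langle u-p,x-p\rangle\le0$ for all $x\in K$. The third is the Hahn–Banach theorem, combined with the Riesz representation theorem:

**(HB)** *Let $\sigma:H\to\mathbb R$ be sublinear, with $\sigma(w)\le M\|w\|$ for all $w$, and let $v\in H$. Then there is $q\in H$ such that $\langle w,q\rangle\le\sigma(w)$ for all $w$, with equality for $w=v$.*

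The first two lemmas are standard computations (see [16] and [5, 6]). We include their proofs.

**Lemma 2.1.** *(i) Let $T$ be a $\kappa$-strict pseudo-contraction, $b\in[\kappa,1)$ and $S=bI+(1-b)T$. Then $F(S)=F(T)$ and*
$$\|Sx-Sy\|^2\le\|x-y\|^2-(1-b)(b-\kappa)\|(I-T)x-(I-T)y\|^2.\tag{2.1}$$
*In particular, $S$ is nonexpansive.*

*(ii) $T=\sum_i\lambda_iT_i$ is a $k$-strict pseudo-contraction with $F(T)=\Omega$, and $\Omega$ is closed and convex.*

*Proof.* With $R=I-T$, being a $\kappa$-strict pseudo-contraction means that
$$2\langle Rx-Ry,x-y\rangle\ge(1-\kappa)\|Rx-Ry\|^2.\tag{2.2}$$
Writing $S=I-(1-b)R$ and expanding the square gives (i).

For (ii), put $R_i=I-T_i$. By (2.2) and convexity of the squared norm,
$$2\langle Rx-Ry,x-y\rangle\ge(1-k)\sum_i\lambda_i\|R_ix-R_iy\|^2\ge(1-k)\|Rx-Ry\|^2.$$
So $T$ is $k$-strict. Taking $x\in F(T)$ and $y\in\Omega$ forces every $R_ix$ to vanish, so $F(T)=\Omega$. Finally, for nonexpansive $S$, the set $F(S)$ is the intersection over $z\in H$ of the closed convex sets $\{x:\|x-Sz\|\le\|x-z\|\}$. □

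**Lemma 2.2.** *If $S$ is nonexpansive and $0<t\le1$, then $t\gamma f+(I-t\mu G)S$ is a contraction with coefficient $1-ct$. Problem (1.2) has a unique solution $x^*$.*

*Proof.* Expanding the square shows that the squared Lipschitz constant of $I-t\mu G$ is at most
$$1-2t\mu\eta+t^2\mu^2L^2\le1-2t\tau\le(1-t\tau)^2.$$
This gives the first claim. The solutions of (1.2) are exactly the fixed points of the contraction $P_\Omega(\gamma f+I-\mu G)$. □

The next lemma is the key step. Let $\mathcal V$ be the vector space of functions $H\to\mathbb R$ that are Lipschitz on bounded sets.

**Lemma 2.3.** *Let $U:H\to H$ be nonexpansive. Let $p\in F(U)$ and $v\in H$ satisfy $\langle v,q-p\rangle\le0$ for all $q\in F(U)$. Then for every bounded set $D\ni p$ and every $\varepsilon>0$ there is $g\in\mathcal V$ with*
$$\langle v,x-p\rangle\le\varepsilon+g(x)-g(Ux)\qquad\forall x\in D.$$

*Proof.* Define
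$$\sigma(w)=\inf_{g\in\mathcal V}\ \sup_{x\in D}\ \{\langle w,x\rangle+g(Ux)-g(x)\}.$$
We must show that $\sigma(v)\le\langle v,p\rangle$. The choices $x=p$ and $g=0$ give
$$\langle w,p\rangle\le\sigma(w)\le\|w\|\sup_{x\in D}\|x\|,$$
and $\sigma$ is sublinear because $\mathcal V$ is a vector space. Let $q$ be given by (HB).

Take $w=q-Uq$ and $g(x)=\frac12\|x-Uq\|^2$. Nonexpansiveness gives
$$g(Ux)-g(x)\le\tfrac12\|x-q\|^2-\tfrac12\|x-q+w\|^2=\langle w,q-x\rangle-\tfrac12\|w\|^2.$$
Hence $\langle w,q\rangle\le\sigma(w)\le\langle w,q\rangle-\frac12\|w\|^2$, so $w=0$. Thus $q\in F(U)$, and $\sigma(v)=\langle v,q\rangle\le\langle v,p\rangle$. □

**Lemma 2.4.** *Assume (C1), (C2) and (C3)$_r$. Let $S_n:H\to H$ be nonexpansive mappings fixing every point of $\Omega$. Let $x_0\in H$ and*
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu G)S_nx_n.$$

*(i) The sequence $\{x_n\}$ is bounded, and $x_{n+1}-S_nx_n\to0$.*

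*(ii) If $x_{n+r}-U_nx_n\to0$ for some nonexpansive mappings $U_n:H\to H$ with $U_{n+r}=U_n$ and $F(U_n)=\Omega$, then $x_n\to x^*$.*

*Proof.* Put $v=(\gamma f-\mu G)x^*$ and $d_n=\frac12\|x_n-x^*\|^2$.

**Step 1. The basic estimate.** The mapping $\alpha_n\gamma f+(I-\alpha_n\mu G)S_n$ sends $x_n$ to $x_{n+1}$ and $x^*$ to $x^*+\alpha_nv$. By Lemma 2.2,
$$\|x_{n+1}-x^*-\alpha_nv\|\le(1-c\alpha_n)\|x_n-x^*\|.\tag{2.3}$$
Induction gives $\|x_n-x^*\|\le\max\{\|x_0-x^*\|,\|v\|/c\}$. So $\{x_n\}$ and $\{S_nx_n\}$ are bounded, and
$$x_{n+1}-S_nx_n=\alpha_n(\gamma f(x_n)-\mu GS_nx_n)\to0.$$
This proves (i). Squaring (2.3) also gives
$$d_{n+1}\le(1-c\alpha_n)d_n+\alpha_n\langle v,x_{n+1}-x^*\rangle.\tag{2.4}$$

**Step 2. A telescoping bound.** Fix $\varepsilon>0$. Apply Lemma 2.3 to each of $U_0,\dots,U_{r-1}$, with $p=x^*$ and $D=\{x^*,x_0,x_1,\dots\}$. Extend the resulting functions by $g_{n+r}=g_n$ and put $h_n=g_n(x_n)$. These finitely many functions are Lipschitz on bounded sets, so $\{h_n\}$ is bounded and $g_n(U_nx_n)=h_{n+r}+o(1)$. Therefore
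$$\langle v,x_n-x^*\rangle\le\varepsilon+h_n-h_{n+r}+o(1).\tag{2.5}$$

**Step 3. Summation by parts.** Under either alternative in (C3)$_r$, we have $|\alpha_{n+r}-\alpha_n|\le e_n+o(\alpha_n)$ for some summable sequence $e_n\ge0$. Put $K=\sup_n|h_n|$ and
$$\rho_n=\sum_{j=n}^{n+r-1}\alpha_jh_{j+1}+K\sum_{j\ge n}e_j.$$
Then $\rho_n\to0$, and
$$\rho_n-\rho_{n+1}=\alpha_nh_{n+1}-\alpha_{n+r}h_{n+r+1}+Ke_n\ge\alpha_n(h_{n+1}-h_{n+r+1})-o(\alpha_n).$$
By (2.4) and (2.5), the sequence $E_n=d_n+\rho_n$ satisfies, for all large $n$,
$$E_{n+1}\le(1-c\alpha_n)E_n+\alpha_n\bigl(\varepsilon+c\rho_n+o(1)\bigr)\le(1-c\alpha_n)E_n+2\varepsilon\alpha_n.$$
That is, $E_{n+1}-2\varepsilon/c\le(1-c\alpha_n)(E_n-2\varepsilon/c)$. By (C2), $\prod_{n\ge m}(1-c\alpha_n)=0$ for every $m$. Hence
$$\limsup_n d_n=\limsup_nE_n\le2\varepsilon/c.$$
Since $\varepsilon$ was arbitrary, $x_n\to x^*$. □

## 3. Synchronal algorithm

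**Theorem 3.1.** *Under the assumptions of Section 2, suppose that (C1), (C2) and (C3)$_1$ hold, that $k\le\beta_n\le a<1$, and that $\{\beta_n\}$ converges. Then, for every $x_0\in H$, the sequence (1.4) converges strongly to the unique solution $x^*\in\Omega$ of (1.2).*

This contains [1, Theorem 3.1], where $\sum_n|\beta_{n+1}-\beta_n|<\infty$ is assumed.

*Proof.* Let $T=\sum_i\lambda_iT_i$, $b=\lim_n\beta_n$ and $U=bI+(1-b)T$. By Lemma 2.1, $U$ and all $S_n=T^{\beta_n}$ are nonexpansive with fixed point set $\Omega$. By Lemma 2.4(i),
$$x_{n+1}-Ux_n=(x_{n+1}-S_nx_n)+(\beta_n-b)(x_n-Tx_n)\to0.$$
Apply Lemma 2.4(ii) with $r=1$ and $U_n=U$. □

The method gives a little more, although this is not needed to recover the results of [1].

**Theorem 3.2.** *Theorem 3.1 remains true without the assumption that $\{\beta_n\}$ converges.*

*Proof.* Keep $T$ and $S_n$, and take $U=kI+(1-k)T$. Put
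$$s_n=\|S_nx_n-Ux_n\|=(\beta_n-k)\|x_n-Tx_n\|.$$
In the notation of Lemma 2.4, part (i) of that lemma and (2.1) give
$$(1-a)s_n^2\le\|x_n-x^*\|^2-\|S_nx_n-x^*\|^2=2(d_n-d_{n+1})+o(1).$$
Given $\varepsilon>0$, choose $g$ for $U$ as in Step 2 of Lemma 2.4. Let $\Lambda$ be a Lipschitz constant of $g$ on a ball containing all $x_n$, $S_nx_n$ and $Ux_n$. Then
$$\langle v,x_n-x^*\rangle\le\varepsilon+g(x_n)-g(x_{n+1})+\Lambda s_n+o(1).$$
Since $\Lambda s_n\le\varepsilon+\Lambda^2s_n^2/(4\varepsilon)$, inequality (2.5) holds with $r=1$, with $2\varepsilon$ in place of $\varepsilon$, and with the bounded sequence
$$h_n=g(x_n)+\frac{\Lambda^2d_n}{2\varepsilon(1-a)}.$$
Step 3 now applies unchanged. □

## 4. Cyclic algorithm

Tian and Di introduce (1.5) with $k_i<\beta_i<1$. Their condition (4.1d) reads $\beta_i\in[k,1)$, which taken alone also admits $\beta_i=k_i$. The next theorem covers the whole first range. The remarks after it show that it covers as much of the second as is true.

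**Theorem 4.1.** *Under the assumptions of Section 2, suppose that (C1), (C2) and (C3)$_N$ hold and that $\beta_i\in[k_i,1)$. Assume that $\beta_i>k_i$ for all but at most one $i$, or more generally that*
$$F(A_N\cdots A_1)=\Omega.\tag{4.1}$$
*Then, for every $x_0\in H$, the sequence (1.5) converges strongly to the unique solution $x^*\in\Omega$ of (1.2).*

Both step size alternatives of [1, Theorem 4.1] are included, since $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$ implies $\sum_n|\alpha_{n+N}-\alpha_n|<\infty$.

*Proof.* By Lemma 2.1, each $A_i$ is nonexpansive and $F(A_i)=F(T_i)$.

**Step 1. The condition on the $\beta_i$ implies (4.1).** Let $y_i=A_iy_{i-1}$ for $1\le i\le N$, with $y_N=y_0$. The distances $\|y_i-x^*\|$ are nonincreasing, hence all equal. By (2.1), $y_i=y_{i-1}$ whenever $\beta_i>k_i$. The $N$ differences $y_i-y_{i-1}$ sum to zero, so the one possible remaining difference vanishes too. Thus $y_0\in\Omega$. The reverse inclusion is clear.

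**Step 2. Convergence.** Put $U_n=A_{[n+N]}\cdots A_{[n+1]}$. We can write $U_n=PQ$ and $A_N\cdots A_1=QP$, where $P$ and $Q$ are (possibly empty) products of the $A_i$. If $PQx=x$, then $Qx\in F(QP)=\Omega$, so $x=P(Qx)=Qx\in\Omega$. Hence $F(U_n)=\Omega$, an observation due to Suzuki [17].

By nonexpansiveness and Lemma 2.4(i) with $S_n=A_{[n+1]}$,
$$\|x_{n+N}-U_nx_n\|\le\sum_{j=n}^{n+N-1}\|x_{j+1}-A_{[j+1]}x_j\|\to0.$$
Apply Lemma 2.4(ii) with $r=N$. □

**Remark 4.2 (the condition $\beta_i\in[k,1)$ alone is insufficient).** Let $J$ be the rotation of $\mathbb R^2$ through $\pi/2$, and put $T_1=2J-I$ and $T_2=-2J-I$. By (2.2), both are $\frac12$-strict pseudo-contractions, and $\Omega=\{0\}$. The choice $\beta_1=\beta_2=\frac12$ gives $A_1=J$ and $A_2=-J$.

Take $G=I$, $\mu=\gamma=1$, $f\equiv u\ne0$ (with $\beta=\frac14$) and $\alpha_n=1/(n+2)$. Then $y_n=(n+1)x_n$ satisfies $y_{n+1}=u+A_{[n+1]}y_n$, so $y_{2m+2}=y_{2m}+u-Ju$. Consequently
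$$x_{2m}\to\tfrac12(u-Ju)\notin\Omega.$$

**Remark 4.3 (condition (4.1) is sharp).** Whenever (4.1) fails, the conclusion fails for some admissible data. Indeed, let $q\in F(A_N\cdots A_1)\setminus\Omega$ and $\delta=\|q-P_\Omega q\|>0$. Take $G=I$, $\mu=\gamma=1$, $f\equiv q$ and $x_0=q$. Let $\alpha_n=1/(n+2)$ if $N$ divides $n+1$, and $\alpha_n=1/(4(n+2)^2)$ otherwise. Then (C1) and (C2) hold, and $\alpha_n/\alpha_{n+N}\to1$.

Here $x_{n+1}=\alpha_nq+(1-\alpha_n)A_{[n+1]}x_n$. Induction gives $\|x_n-P_\Omega q\|\le\delta$, so $\|x_{n+1}-A_{[n+1]}x_n\|\le2\delta\alpha_n$. Therefore
$$\|x_{(m+1)N}-q\|\le\|A_Nx_{mN+N-1}-q\|\le\|x_{mN}-q\|+2\delta\sum_{n=mN}^{mN+N-2}\alpha_n.$$
Summing gives $\|x_{mN}-q\|\le\delta/2$ for all $m$. Hence $\{x_n\}$ cannot converge to a point of $\Omega$.

Taking all $k_i$ and all relaxation parameters equal to zero in Theorems 3.1 and 4.1 recovers the following known results. In both, $f,G,\mu,\gamma$ are as in Section 2.

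**Corollary 1** (Tian [6]; Yamada [5] for $\gamma=0$). *Let $T:H\to H$ be nonexpansive with $\Omega=F(T)\ne\emptyset$. Under (C1), (C2) and (C3)$_1$, the sequence (1.3) converges strongly to the solution of (1.2).*

**Corollary 2** (cf. [3, 5, 17]). *Let $T_1,\dots,T_N:H\to H$ be nonexpansive with $F(T_N\cdots T_1)=\Omega\ne\emptyset$. Under (C1), (C2) and (C3)$_N$, the sequence*
$$x_{n+1}=(I-\alpha_n\mu G)T_{[n+1]}x_n$$
*converges strongly to the unique $x^*\in\Omega$ with $\langle Gx^*,x-x^*\rangle\ge0$ for all $x\in\Omega$.*
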